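# Secret Key Agreement in Tree-PIN with a Weak Second Wiretap: Capacity and Need for Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secret key agreement over a link whose two ends both leak to the eavesdropper, so that $Z_1-X-Y-Z_2$ is a Markov chain. We assume that the tap $Z_1$ is sufficiently weak and that the degraded link $X-Y-Z_2$ is *regular*. Regularity requires $P_{Y|X}$ to have linearly independent rows, and it then holds for a dense family of taps that includes finely quantized Gaussian ones. If no row of $P_{Y|X}$ has its support inside that of another row, we prove that the wiretap secret key capacity is $I(X;Y)-I(X;Z_1Z_2)$. This gives the capacity of every Tree-PIN built from such links. If two rows have nested supports and $Z_1$ distinguishes them, we prove that two messages strictly beat one message in either direction. Both results follow from a single-letter sign test for small perturbations of a regular degraded link. The test also yields open sets of finite sources on which the two-way capacity is positive and known exactly.

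## I. Introduction

In the source model of secret key agreement (SKA), terminals observe correlated samples and talk in public. Their aim is a common key that is hidden from an eavesdropper, Eve, who has correlated samples of her own. The best key rate is the *wiretap secret key (WSK) capacity* $C_{WSK}$. For two terminals holding $X$ and $Y$, with Eve holding $Z$,

$$R_0:=I(X;Y)-I(X;Z)\le C_{WSK}\le I(X;Y|Z). \tag{1}$$

The two bounds meet exactly when the link is *degraded*, that is, when $X-Y-Z$ [2], [3].

Poostindouz and Safavi-Naini [1] found the WSK capacity of a tree of independent links (a Tree-PIN) when every link is degraded. Their model lets Eve tap only one end of each link. They single out the link $Z_1-X-Y-Z_2$, tapped at both ends, as an important open case, and they ask when capacity requires interaction. We address both questions when the second tap is weak.

### A. Related Works

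**Capacity results.** The link $Z_1-X-Y-Z_2$ is the smallest wiretapped Markov tree of Csiszár and Narayan [4]. The capacity formula stated for these trees in [4] was later restricted to one wiretapped terminal [5]; see [1, Sec. V-B]. Beyond degraded links, exact two-party results cover products of oppositely degraded links [1], [2], certain sources that attain $I(X;Y|Z)$ [8], [9], and certain sources of capacity zero [7], [12]. Tree-PINs with a linear wiretapper are solved in [10]. To our knowledge, no previously solved family of finite sources with positive capacity has nonempty interior.

**Bounds and interaction.** Gohari and Anantharam [6] improved both sides of (1), and we build on both of their bounds. Examples in which interaction helps go back to Maurer [3]; see also [7], [11]. The criteria of [7] concern whether the capacity is positive. Ours concerns whether it exceeds $R_0$.

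### B. Our Contributions

**Main result.** We attach a number $\Lambda$ to each ordered pair of rows of $P_{Y|X}$ with nested supports. Consider a link within a small distance $\epsilon$ of a regular degraded link. If every $\Lambda$ is at most $-2\epsilon^{5/4}$, then $C_{WSK}=R_0$, however many rounds are allowed. If some $\Lambda$ is positive, then $C_{WSK}$ exceeds both one-way capacities (Theorem 2). Since $\Lambda$ is typically of order $\epsilon$, only a thin boundary layer is left undecided.

**Leakage at both ends.** For $Z_1-X-Y-Z_2$, each $\Lambda$ is a divergence between two rows of $P_{Z_1|X}$. Suppose that $X-Y-Z_2$ is regular and that $Z_1$ is a sufficiently weak tap with distinct rows. Then one message is optimal if and only if there is no nested pair (Theorem 7). Without nested pairs we obtain the capacity of the corresponding Tree-PIN for every user set (Theorem 8). Unless the link is itself degraded, neither $I(X;Y|Z)$ nor the single-letter upper bound of [6] can give this converse (Remark 1).

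**Need for interaction.** The protocol that beats $R_0$ needs neither regularity nor closeness to a degraded link (Lemma 5). It uses pulse-position signalling, as in Verdú's work on capacity per unit cost [13]. It also hides a list among random decoys, an idea familiar from the fuzzy vault [14].

### C. Organization

Section II fixes the model. Section III states the main result and outlines its proof. Section IV treats leakage at both ends, and Section V concludes. The lemmas are proved in the appendices.

## II. Source Model for SKA

Alphabets are finite, logarithms are natural, and $|\cdot|$ is the Euclidean norm. A channel is *positive* if all its entries are positive. We use the same letter for an auxiliary channel and its output.

Each terminal observes $n$ IID samples of its variable and may use private randomness. The terminals exchange public messages $F$ over any finite number of rounds. Each terminal in a set $\mathcal A$, with $|\mathcal A|\ge2$, then outputs a key. The keys must agree with probability tending to one. The key must also have vanishing statistical distance from a uniform key independent of $(F,Z^n)$. The supremum of achievable rates is $C^{\mathcal A}_{WSK}$.

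A *link* is a two-terminal source $(X,Y,Z)$, in which Alice holds $X$ and Bob holds $Y$. We assume $|\mathcal X|\ge2$ and that $P_X$ and $P_Y$ have full support. Let $C^{\to}$ and $C^{\leftarrow}$ be the capacities when only Alice, or only Bob, speaks. We use two known results.

- **One message** [2, Thm. 1]. We have $C^\to=\max\,[I(V;Y|U)-I(V;Z|U)]$ over $U-V-X-(Y,Z)$, where $U$ and $V$ have bounded alphabets. In particular, $C^\to$ is continuous in the source.
- **Two messages** [6, Thm. 7]. If $U_1-X-(Y,Z)$ and $U_2-(Y,U_1)-(X,Z)$, then a hash of $U_1^n$ from Alice followed by a hash of $U_2^n$ from Bob achieves

$$I(U_1;Y)-I(U_1;Z)+I(U_2;X|U_1)-I(U_2;Z|U_1). \tag{2}$$

## III. WSK Capacity of Nearly Degraded Links

Write $p_x=P_{Y|X=x}$ and $r_x=P_{Z|X=x}$.

**Definition 1 (Nested pair).** An ordered pair $(s,x)$ of distinct symbols of $\mathcal X$ is *nested* if $\operatorname{supp}p_s\subseteq\operatorname{supp}p_x$. For such a pair let

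$$r_{s,x}(z)=\sum_y p_s(y)P_{Z|XY}(z|x,y),\qquad \Lambda(s,x)=D(r_s\|r_x)-D(r_{s,x}\|r_x).$$

The distribution $r_{s,x}$ describes Eve's view when Alice holds $x$ but Bob's samples look as if she held $s$. Thus $\Lambda>0$ means that a real $s$ is more visible to Eve than a false one.

Let $\Delta$ be the probability simplex on $\mathcal Y$. For a positive channel $J$ on $\mathcal Y$, the output entropy $H_J(q)=H(qJ)$ is a smooth function of $q\in\Delta$.

**Definition 2 (Regular link).** Consider a degraded link with a positive channel $W=P_{Z|Y}$ and linearly independent rows $p_x$. It is *regular* if there are a positive channel $J_0$ on $\mathcal Y$, a function $\phi=H_{J_0}-H_W+(\text{affine})$, and $c\in(0,1)$ with the following properties.

- **(R1)** The function $\phi$ and its gradient vanish at every $p_x$, and $\phi(q)\ge c\min_x|q-p_x|^2$ on $\Delta$.
- **(R2)** There is a convex function $g$, zero near $P_Y$, such that on $\Delta$ we have $0\le g\le(1-c)\phi$ and
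$$\phi(q)-g(q)\le\phi(P_Y)+\nabla\phi(P_Y)\cdot(q-P_Y)-c|q-P_Y|^2.$$
- **(R3)** The map $J\mapsto\big(D(p_sJ\|p_xJ)\big)_{s\ne x}$ has surjective derivative at $J_0$.

These conditions hold whenever Eve's outputs are varied enough. The *likelihood vector* of an output $z$ is $W(z|\cdot)$ normalized to sum to one.

**Lemma 1.** *Fix $P_{XY}$ with linearly independent rows $p_x$. There are positive vectors $\ell_1,\dots,\ell_k\in\Delta$ and $\delta>0$ such that the link is regular for every positive $W$ that has a likelihood vector within $\delta$ of each $\ell_i$.*

The proof is in Appendix A. For such $P_{XY}$, any tap becomes regular after an arbitrarily small change that adds finitely many rare outputs. Gaussian taps also qualify. Suppose Eve sees one of $|\mathcal Y|$ affinely independent signal points in white Gaussian noise. Then every positive likelihood vector occurs, so every quantizer with sufficient range and resolution gives a regular link.

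Call a link *$\epsilon$-close* to a degraded link $(P^0_{XY},W)$ on the same alphabets if $P_{XY}$ and $P^0_{XY}$ have the same support, and if on that support

$$|P_{XY}(x,y)-P^0_{XY}(x,y)|\le\epsilon,\qquad |P_{Z|XY}(z|x,y)-W(z|y)|\le\epsilon.$$

**Theorem 2.** *For every regular degraded link there is $\epsilon_0>0$ such that the following holds for all $0<\epsilon\le\epsilon_0$ and all links $\epsilon$-close to it.*

*(a) If $\Lambda(s,x)\le-2\epsilon^{5/4}$ for every nested pair, and in particular if there is no nested pair, then*
$$C_{WSK}=C^\to=I(X;Y)-I(X;Z).$$

*(b) If $\Lambda(s,x)>0$ for some nested pair, then $C_{WSK}>\max\{C^\to,C^\leftarrow\}$.*

*Proof.* We begin with the converse. Given a channel $P_{J|XY}$ and a variable $G$ with $G-(X,Y)-(Z,J)$, put
$$d(G)=H(Z|G)-H(J|G).$$
For $\lambda\in[0,1]$ define

$$\mathsf U(J,\lambda)=I(X;Y|J)+\sup\Big\{\lambda\, d(V)+(1-\lambda)\big[d(A)+d(B)-d(XY)\big]-d(U)\Big\}. \tag{3}$$

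The supremum is over $(U,V,A,B)-(X,Y)-(Z,J)$ such that $V$ determines $U$, $A$ determines $(V,X)$, and $B$ determines $(V,Y)$.

**Lemma 3 (Upper bound).** *Suppose two terminals share finitely many independent links $e$, each in either orientation. Then $C_{WSK}\le\sum_e\mathsf U_e(J_e,\lambda)$ for all channels $J_e$ and all $\lambda\in[0,1]$.*

**Lemma 4 (The converse).** *Under the hypotheses of Theorem 2(a), some channel $J$ satisfies $\mathsf U(J,\epsilon^{2/3})\le R_0$.*

The other direction uses two more lemmas.

**Lemma 5 (The achievability).** *On any link that has a nested pair with $\Lambda>0$, two messages achieve a rate strictly greater than $R_0$.*

**Lemma 6 (One-way capacities).** *Every link sufficiently close to a regular degraded link has $C^\to=R_0$. If it has a nested pair, then $C^\leftarrow<R_0$.*

Part (a) follows from Lemmas 3, 4 and 6, and part (b) from Lemmas 5 and 6. The lemmas are proved in Appendices B–E. ∎

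### A. Proof Sketch of the Converse and Achievability

**The converse.** For $\lambda=1$, expression (3) is the auxiliary-receiver bound of [6]. The variable $U$ represents the transcript, and $V$ the transcript together with the key. The additional variables $A$ and $B$ record that each terminal can compute the key.

By (R1), the function $\phi$ has a quadratic well at each row $p_x$. A nearly optimal protocol must therefore keep the conditional laws of $Y$ given $V$ and given $A$ close to these wells. It could still profit by occasionally using a well that does not belong to the true symbol $X$. Given $A$, this is possible only for a nested pair. When $\Lambda$ is negative, (R3) lets us tune $J$ so that such a move costs more than it gains.

**The achievability.** Fix a nested pair $(s,x)$ with $\Lambda>0$.

> **Protocol 1.**
> 1. Split the samples into blocks, each made of $M$ groups of $w$ samples. A block is a *pulse* if Alice holds $s^w$ in one group and $x^w$ in all other groups.
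> 2. Alice sets $U_1=*$ on a pulse. Otherwise $U_1$ is her whole block. She sends a hash from which Bob recovers all values of $U_1$.
> 3. In each pulse, Bob flags the groups whose samples look like $p_s$. He also flags random decoy groups. The flags form $U_2$, and he sends a hash from which Alice recovers them.
> 4. Both terminals apply privacy amplification to $(U_1,U_2)$.

We take $M$ slightly too large for Bob to locate the pulse, so Alice never pays to resolve his uncertainty. Since $\Lambda>0$, Bob's false candidates are less visible to Eve than the true pulse, and the decoys can hide them.

**Example 1 (Binary symmetric link).** Let $X,Y$ be uniform on $\{\pm1\}$ with $\mathbb E[XY]=\alpha\in(0,1)$. With probability $1-\mu$ Eve sees an erasure. Otherwise she sees $Y$ through a binary symmetric channel of crossover probability $(1-a)/2$. We show that this link is regular for all $\mu,a\in(0,1)$.

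Let $J_0$ be a channel of the same form with parameters $(\mu',b)$, where $b<a$ and
$$\mu' b\operatorname{artanh}(b\alpha)=\mu a\operatorname{artanh}(a\alpha).$$
For $b$ close to $a$ we have $\mu'<1$. Parametrize $q$ by its mean $m$, and add a constant to $H_{J_0}-H_W$ so that $\phi(\pm\alpha)=0$. Then $\phi$ is even, $\phi'(0)=\phi'(\alpha)=0$, and
$$\phi''(m)=\frac{\mu a^2}{1-a^2m^2}-\frac{\mu'b^2}{1-b^2m^2}.$$
The ratio of the two terms increases strictly with $m^2$. Hence on $[0,1]$ the function $\phi''$ changes sign once, from negative to positive, at a point of $(0,\alpha)$. This gives (R1). It also gives (R2), with $g=(1-c)\phi\,\mathbf 1\{|m|\ge\alpha\}$ and $c$ small.

For (R3), write $J(i|y)=\mu_i(1+a_iy)$ with $\sum\mu_i=1$ and $\sum\mu_ia_i=0$. The sum and the difference of the two divergences are
$$4\alpha\sum_i\mu_ia_i\operatorname{artanh}(a_i\alpha)\qquad\text{and}\qquad4\sum_i\mu_i\operatorname{artanh}(a_i\alpha).$$
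Varying $\mu'$ changes only the sum. Now move the erasure's parameter $a_i$ from $0$ to $t$, and transfer mass $(1-\mu')t/(2b)$ from the output with $a_i=b$ to the one with $a_i=-b$. This changes the difference at rate $4(1-\mu')[\alpha-b^{-1}\operatorname{artanh}(b\alpha)]\ne0$. So (R3) holds.

### B. Open Sets of Sources

**Corollary 2.1.** *Every regular degraded link with full support lies in the closure of each of two open subsets of the simplex on $\mathcal X\times\mathcal Y\times\mathcal Z$. On one, $C_{WSK}=R_0>0$. On the other, $C_{WSK}>\max\{C^\to,C^\leftarrow\}$.*

*Proof.* Let $r_x$ and $P_Z$ refer to the degraded link, and replace $W(z|y)$ by $W(z|y)+\gamma(r_x(z)-P_Z(z))$. For this source, and for every source within $\gamma^2$ of it,
$$\Lambda(s,x)=\gamma\,[D(r_s\|r_x)+D(r_x\|r_s)]+O(\gamma^2).$$
By (R1), $D(r_s\|r_x)=D(p_sJ_0\|p_xJ_0)$. This is nonzero by (R3), since a divergence has zero derivative where it vanishes. Apply Theorem 2 with $\epsilon=O(|\gamma|)$, using part (a) for small $\gamma<0$ and part (b) for small $\gamma>0$. Finally, $R_0>0$ by continuity, because $I(X;Y|Z)>0$ on the degraded link. ∎

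By Example 1, both open sets already occur for alphabets of sizes $2,2,3$.

## IV. Leakage at Both Ends

### A. A Single Link

**Theorem 7.** *Let $X-Y-Z_2$ be regular, and let $\nu$ be a positive distribution on $\mathcal Z_1$. There is $\epsilon_0>0$ with the following property. Let $Z_1-X-Y-Z_2$ be a Markov chain with $|P_{Z_1|X}(z|x)-\nu(z)|\le\epsilon_0$ for all $x,z$, and let $Z=(Z_1,Z_2)$.*

*(a) If there is no nested pair, then $C_{WSK}=C^\to=I(X;Y)-I(X;Z_1Z_2)$.*

*(b) If some nested pair $(s,x)$ has $P_{Z_1|X=s}\ne P_{Z_1|X=x}$, then $C_{WSK}>\max\{C^\to,C^\leftarrow\}$.*

*Proof.* Replacing $W=P_{Z_2|Y}$ by $\nu\otimes W$ adds a constant to $H_W$, so it preserves regularity. The given link is $\epsilon_0$-close to this degraded link. For a nested pair,
$$r_s=P_{Z_1|X=s}\otimes p_sW,\qquad r_{s,x}=P_{Z_1|X=x}\otimes p_sW.$$
Therefore

$$\Lambda(s,x)=D(P_{Z_1|X=s}\,\|\,P_{Z_1|X=x}). \tag{4}$$

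Now apply Theorem 2. ∎

A binary erasure link with a regular tap falls under (a), and Example 1 with any sufficiently weak informative $Z_1$ falls under (b).

Identity (4) holds for taps of any strength. Applying Lemma 5 in both directions therefore gives a statement with no smallness assumption. If $P_{XY}$ has full support and neither tap is independent of its input, then
$$C_{WSK}>I(X;Y)-\min\{I(X;Z),I(Y;Z)\}.$$

**Remark 1.** In case (a), suppose that $I(X;Z_1|Y)>0$. Then $I(X;Y|Z)$ exceeds the capacity by exactly this amount. The bound $\inf_J\mathsf U(J,1)$ of [6] also exceeds it.

To see this, let $X'$ be a conditionally independent copy of $X$ given $Y$. Since $I(X';Z_2)=I(X;Z_2)$,
$$\gamma:=I(X;Z)-I(X';Z)=I(X;Z_1|X'Z_2)\ge I(X;Z_1|Y)>0.$$
For any $J$ put $t=I(X;J|Y)$. Take $U$ constant, and take $V=X$ or $V=X'$. This gives
$$\mathsf U(J,1)\ge R_0+t+\max\{0,\ \gamma+I(X';J)-I(X;J)\}.$$
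We have $D(P_{XJ}\|P_{X'J})\le t$. By Pinsker's inequality and continuity of conditional entropy, $I(X';J)-I(X;J)\to0$ as $t\to0$, uniformly in the alphabet of $J$. Hence the infimum is strictly above $R_0$.

### B. Tree-PIN and PIN

Let $(\mathcal M,\mathcal E)$ be a graph whose vertices are the terminals. Each edge $e$ carries an independent Markov chain $Z_{1e}-X_e-Y_e-Z_{2e}$. One endpoint holds $X_e$, the other holds $Y_e$, and Eve holds all the taps. The edges may be oriented arbitrarily. Put
$$R_e=I(X_e;Y_e)-I(X_e;Z_{1e}Z_{2e}).$$

**Theorem 8.** *Suppose each link $X_e-Y_e-Z_{2e}$ is regular and has no nested pair. Suppose also that each tap $Z_{1e}$ is sufficiently weak, in the sense of Theorem 7.*

*(a) If the graph is a tree and $\mathcal E_{\mathcal A}$ is the edge set of the smallest subtree containing $\mathcal A$, then*
$$C_{WSK}^{\mathcal A}=\min_{e\in\mathcal E_{\mathcal A}}R_e.$$

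*(b) If $|\mathcal A|=2$, then on any graph $C^{\mathcal A}_{WSK}$ is the minimum of $\sum_{e\in\mathcal C}R_e$ over cuts $\mathcal C$ that separate the two users.*

*Proof.* For the converse, take a cut that separates two users and merge each side into one terminal. Remove Eve's observations of the edges that do not cross the cut. These edges then act as private randomness. Apply Lemmas 3 and 4 to the crossing edges, with one value of $\epsilon$ small enough for every edge. This bounds the rate by $\sum_{e\in\mathcal C}R_e$. In a tree, each edge of $\mathcal E_{\mathcal A}$ is such a cut.

For achievability, generate independent link keys of rates $R_e$. Forward a common key by one-time pads along the subtree, as in [1], or along the paths of a maximum flow, as in [15]. The errors and statistical distances of the finitely many link keys add up, so they still vanish. ∎

## V. Conclusion

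Near a regular degraded link, and outside a thin boundary layer, the signs of the numbers $\Lambda(s,x)$ decide whether one message is optimal. For a weak second tap with distinct rows, the decision depends only on the supports of the rows of $P_{Y|X}$.

We have not found the value of the capacity when some $\Lambda$ is positive, and the gain that we prove there is very small. The radius $\epsilon_0$ is not explicit. It remains open whether regularity can be weakened, and what happens when the two taps have comparable strength.

## Appendix A: Proof of Lemma 1

For a positive vector $\ell$ put $h_\ell(q)=-\langle\ell,q\rangle\log\langle\ell,q\rangle$. Note that $h_{t\ell}-th_\ell$ is linear in $q$. Let $\mathcal D$ be the linear space of functions
$$\sum_ic_ih_{\ell_i}+(\text{affine}),\qquad\text{where }\sum_ic_i\ell_i=0.$$
By the scaling property, we may always normalize the $\ell_i$.

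**Density.** For $j\ge2$ and any vector $m$, the $j$th finite differences of $t\mapsto h_{\ell+tm}$ near $t=0$ lie in $\mathcal D$. Hence the $C^2(\Delta)$-closure of $\mathcal D$ contains $\langle m,q\rangle^j/\langle\ell,q\rangle^{j-1}$. It therefore contains $\langle\ell,q\rangle\,\Pi(q/\langle\ell,q\rangle)$ for every polynomial $\Pi$. The map $q\mapsto q/\langle\ell,q\rangle$ is a diffeomorphism between simplices, so the closure contains all smooth functions.

Call the list of values and gradients at the points $p_x$ the *jet* of a function. The jets of elements of $\mathcal D$ form a dense subspace of a finite-dimensional space. So every jet occurs.

**Choice of $\phi$.** Linear independence gives $P_Y\ne p_x$ for all $x$. The smooth function
$$f(q)=\frac{\prod_x|q-p_x|^2}{\prod_x|q-p_x|^2+|q-P_Y|^2}$$
satisfies (R1), and it satisfies (R2) with $g=0$. By Taylor's formula, so does every function with zero jet that is close enough to $f$ in $C^2$. Approximate $f$ in $\mathcal D$, and then remove the small remaining jet within $\mathcal D$. This gives $\phi_*\in\mathcal D$ with both properties.

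Choose distinct positive $\ell_1,\dots,\ell_k\in\Delta$ that suffice to represent $\phi_*$, to realize all jets, and to span $\mathbb R^{\mathcal Y}$. The linear map
$$(c_1,\dots,c_k,\text{affine part})\longmapsto\Big(\sum_ic_i\ell_i,\ \text{jet}\Big)$$
is then surjective. If the $\ell_i$ move slightly, it stays surjective and its kernel moves continuously. So for small $\delta$, the corresponding likelihood vectors of $W$ also realize all jets, and they represent a function $\phi_*$ satisfying (R1) and (R2). Rename these vectors $\ell_i$, and let $c_i$ be the coefficients of this function.

**Choice of $J_0$.** The $i$th selected column of $W$ is $\mu_i\ell_i$ with $\mu_i>0$. Replace it by $(\mu_i+\tau c_i)\ell_i$. For small $\tau>0$ this gives a positive channel $J_0$ with $H_{J_0}-H_W=\tau\phi_*+(\text{affine})$. Thus (R1) and (R2) hold.

Further reweighting of these columns changes $H_J$ linearly, up to affine terms, and can change its jet in any direction. Affine terms cancel in the identity
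$$D(p_sJ\|p_xJ)=H_J(p_x)+\nabla H_J(p_x)\cdot(p_s-p_x)-H_J(p_s).$$
For each $x$, the vectors $p_s-p_x$ with $s\neq x$ are linearly independent. So these divergences can be varied independently, which is (R3). ∎

## Appendix B: Proof of Upper Bound Lemma 3

Expression (3) is symmetric under $(X,A)\leftrightarrow(Y,B)$, so we may name Alice's end of every link $X$. List the $n$ samples of all links as independent letters $i=1,\dots,N$. Write $\mathbf X,\mathbf Y,\mathbf Z,\mathbf J$ for the full sequences, where $\mathbf J$ is generated letter by letter. Let $K$ be Alice's key, of rate $R$, and put $\mathbf d(G)=H(\mathbf Z|G)-H(\mathbf J|G)$.

We use the standard converse inequalities [2], [3]. Secrecy gives $nR\le H(K|F\mathbf Z)+o(n)$. For $O\in\{\mathbf Z,\mathbf J\}$, Fano's inequality and data processing give
$$H(K|FO)\le I(\mathbf X;\mathbf Y|FO)+o(n).$$
Public discussion cannot increase conditional mutual information, so
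$$I(\mathbf X;\mathbf Y|F\mathbf J)\le\sum_iI(X_i;Y_i|J_i).$$

The chain rule gives two identities:
$$\begin{aligned}
H(K|F\mathbf Z)-H(K|F\mathbf J)&=\mathbf d(FK)-\mathbf d(F),\\
I(\mathbf X;\mathbf Y|F\mathbf Z)-I(\mathbf X;\mathbf Y|F\mathbf J)&=\mathbf d(F\mathbf X)+\mathbf d(F\mathbf Y)-\mathbf d(\mathbf{XY})-\mathbf d(F).
\end{aligned}$$
Each key is generated locally and the keys agree. Hence $I(K;\mathbf Y|F\mathbf X)=0$ and $I(K;\mathbf X|F\mathbf Y)=o(n)$. Adding $K$ to the arguments of $\mathbf d(F\mathbf X)$ and $\mathbf d(F\mathbf Y)$ therefore changes them by $o(n)$.

Each identity yields a bound on $nR$. Averaging the two bounds with weights $\lambda$ and $1-\lambda$ gives
$$\begin{aligned}
nR\le{}&\sum_iI(X_i;Y_i|J_i)+\lambda\,\mathbf d(FK)-\mathbf d(F)\\
&+(1-\lambda)\big[\mathbf d(FK\mathbf X)+\mathbf d(FK\mathbf Y)-\mathbf d(\mathbf{XY})\big]+o(n).
\end{aligned}$$

Let $O_i=(J_1,\dots,J_{i-1},Z_{i+1},\dots,Z_N)$. For every $G$, telescoping gives
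$$\mathbf d(G)=\sum_i\,[H(Z_i|GO_i)-H(J_i|GO_i)].$$
Set $U_i=(F,O_i)$, $V_i=(U_i,K)$, $A_i=(V_i,\mathbf X)$ and $B_i=(V_i,\mathbf Y)$. These variables satisfy the constraints in (3) for letter $i$. So each letter of link $e$ contributes at most $\mathsf U_e(J_e,\lambda)$. Divide by $n$ and let $n\to\infty$. ∎

## Appendix C: Proof of Converse Lemma 4

All implied constants depend only on the regular degraded link, and $o(1)$ refers to $\epsilon\to0$. Put $\sigma=\epsilon^{5/4}$. For a smooth function $f$ write
$$\mathrm{Br}_f(u,v)=f(u)-f(v)-\nabla f(v)\cdot(u-v).$$

**Step 0: choice of $\phi$ and $J$.** The rows $p_x$ of the given link differ by $O(\epsilon)$ from those of the degraded link. Subtract from $\phi$ a polynomial of bounded degree with $O(\epsilon)$ coefficients, so that the result and its gradient vanish at the new rows. Replace $g$ by $\max\{g-\kappa\epsilon,0\}$, where $\kappa$ is a large constant. Keep the names $\phi$ and $g$.

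Then (R1) and (R2) hold for the given link, with a smaller $c$ that does not depend on $\epsilon$. In small fixed neighbourhoods of $p_x$ and $P_Y$, this follows from Taylor's formula. Indeed, the original Hessian is definite there on the directions pointing into $\Delta$, and these directions are unchanged because the supports are unchanged. Outside these neighbourhoods, decreasing $c$ absorbs the $O(\epsilon)$ changes.

On the degraded link, (R1) gives $D(p_sJ_0\|p_xJ_0)=D(p_sW\|p_xW)$. By (R3) and the implicit function theorem, there is therefore a channel $J=J_0+O(\epsilon)$ on $\mathcal Y$ such that, on the given link,

$$D(p_sJ\|p_xJ)=D(r_s\|r_x)+\sigma\qquad\text{for all }s\ne x. \tag{5}$$

For a distribution $Q$ on the support of $P_{XY}$, with $Y$-marginal $Q_Y$, let
$$\rho(Q)=H(QP_{Z|XY})-H(Q_YJ)+\phi(Q_Y).$$
Write $Q_G=P_{XY|G}$ and $q_G=P_{Y|G}$. Then
$$d(G)=\mathbb E[\rho(Q_G)-\phi(q_G)].$$

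The Hessian of $H(QP_{Z|XY})$ in direction $v$ is $-\sum_z(vP_{Z|XY})_z^2/(QP_{Z|XY})_z$. Here $vP_{Z|XY}=v_YW+O(\epsilon|v|)$ and $QP_{Z|XY}=Q_YW+O(\epsilon)$. Also, $H_W-H_J+\phi$ has Hessian $O(\epsilon)$. Since $W$ is positive,

$$|\rho''(Q)[v,v]|=O\big(\epsilon|v_Y||v|+\epsilon^2|v|^2\big)=O(\epsilon|v|^2). \tag{6}$$

In particular, $\mathrm{Br}_\rho$ is $O(\epsilon)$-Lipschitz in its first argument.

Let $e_x=\delta_x\otimes p_x$. Since $\mathrm{Br}_\phi(p_s,p_x)=0$, equation (5) gives

$$\mathrm{Br}_\rho(e_x,e_s)=\sigma\qquad\text{for }x\ne s, \tag{7}$$

$$\mathrm{Br}_\rho(\delta_x\otimes p_s,e_x)=\Lambda(s,x)+\sigma\le-\sigma\qquad\text{for nested }(s,x). \tag{8}$$

Fix $(U,V,A,B)$ as in (3), and set
$$\Gamma=d(X)-d(A),\qquad\Phi=\mathbb E\,\phi(q_A),\qquad u=\mathbb E|q_A-p_X|^2.$$

We also need one consequence of linear independence. For a distribution $\nu$ on $\mathcal X$ let $e_\nu=\sum\nu(x)e_x$ and $p_\nu=\sum\nu(x)p_x$. If $A$ determines $G$, then

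$$|Q_G-e_\nu|^2=O\big(|q_G-p_\nu|^2+\mathbb E[\,|q_A-p_X|^2\mid G]\big). \tag{9}$$

Indeed, $Q_G=e_\mu+\mathbb E[Q_A-e_X|G]$ with $\mu=P_{X|G}$, and linear independence gives $|e_\mu-e_\nu|=O(|p_\mu-p_\nu|)$.

**Step 1: the term $A$.** We claim that

$$\Gamma\ge(1-o(1))\Phi+\tfrac\sigma4u. \tag{10}$$

We have $Q_A=\delta_X\otimes q_A$ and $\mathbb E[Q_A|X]=e_X$. Hence $\Gamma=\Phi-\mathbb E\,\mathrm{Br}_\rho(Q_A,e_X)$. It suffices to show that, for every $q$ supported in $\operatorname{supp}p_x$,
$$\mathrm{Br}_\rho(\delta_x\otimes q,e_x)+\tfrac\sigma4|q-p_x|^2\le o(1)\,\phi(q).$$
Let $p_s$ be a row nearest to $q$, and let $t=|q-p_s|$. Then $\phi(q)\ge ct^2$. There are three cases.

- If $s=x$, the left side is $O(\epsilon t^2)$ by (6).
- If $(s,x)$ is nested, use (8) and $|q-p_x|^2\le2$. The left side is at most $-\sigma/2+O(\epsilon t)\le O(\epsilon^2t^2/\sigma)$.
- Otherwise $p_s$ has mass at a symbol where $q$ has none. Then $t$ is bounded below, while the left side is $O(\epsilon)$.

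This proves (10), and in particular $\Gamma\ge0$.

**Step 2: the term $V$.** Let $S=S(V)$ be the index of a row nearest to $q_V$, and let $\theta=\Pr\{X\ne S\}$. Since $\mathbb E[Q_A|V]=Q_V$,
$$d(A)-d(V)=\mathbb E\,\phi(q_V)-\Phi+\mathbb E\,\mathrm{Br}_\rho(Q_A,e_S)-\mathbb E\,\mathrm{Br}_\rho(Q_V,e_S).$$
Use (6) when $X=S$, and use (7) with the Lipschitz bound when $X\ne S$. This gives
$$\mathrm{Br}_\rho(Q_A,e_S)\ge\tfrac\sigma2\mathbf 1\{X\ne S\}-O(\epsilon^2/\sigma)\,|q_A-p_X|^2.$$
By (6), (9) and (R1),
$$\mathbb E\,\mathrm{Br}_\rho(Q_V,e_S)\le O(\epsilon)\big(\mathbb E\,\phi(q_V)+u\big).$$
Since $\epsilon^2/\sigma^2=\epsilon^{-1/2}$, inequality (10) now yields

$$d(V)-d(A)\le-\tfrac\sigma2\theta+\Phi+O(\epsilon^2/\sigma)u\le-\tfrac\sigma2\theta+O(\epsilon^{-1/2})\Gamma. \tag{11}$$

**Step 3: the term $B$.** The variable $B$ determines $(S,Y)$, and $J$ is generated from $Y$. So $d(B)-d(XY)=I(X;Z|B)$. Extend $P_{Z|XY}$ by $W$ outside the support of $P_{XY}$. Then

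$$I(X;Z|B)\le\mathbb E\,D\big(P_{Z|XY}(\cdot|X,Y)\,\big\|\,P_{Z|XY}(\cdot|S,Y)\big)\le O(\epsilon^2)\,\theta. \tag{12}$$

**Step 4: the term $U$.** Let $v=\mathbb E|q_U-P_Y|^2$. By (R2) and Jensen's inequality for $g$,
$$\mathbb E\,\phi(q_U)-\phi(P_Y)\le\mathbb E\,g(q_A)-cv\le(1-c)\Phi-cv.$$
Apply the first estimate in (6), the inequality $\epsilon ab\le\epsilon^{1/2}a^2+\epsilon^{3/2}b^2$, and (9) with $\nu=P_X$. This gives
$$\mathbb E\,|\mathrm{Br}_\rho(Q_U,P_{XY})|\le O(\epsilon^{1/2})v+O(\epsilon^{3/2})u.$$
Since $\epsilon^{3/2}=o(\sigma)$, inequality (10) shows that for small $\epsilon$,

$$d(\emptyset)-d(U)\le(1-c)\Phi+O(\epsilon^{3/2})u\le(1-\tfrac c2)\Gamma. \tag{13}$$

**Step 5: conclusion.** Take $\lambda=\epsilon^{2/3}$. By (11)–(13), the expression inside the supremum in (3) is at most
$$d(X)-d(\emptyset)-\big(\tfrac c2-O(\epsilon^{1/6})\big)\Gamma-\big(\tfrac12\epsilon^{23/12}-O(\epsilon^2)\big)\theta.$$
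For small $\epsilon$ this is at most $d(X)-d(\emptyset)=I(X;J)-I(X;Z)$. Finally, $X-Y-J$ gives $I(X;Y|J)+I(X;J)=I(X;Y)$. Hence $\mathsf U(J,\lambda)\le R_0$. ∎

## Appendix D: Proof of Achievability Lemma 5

**Parameters.** Let $(s,x)$ be nested with $\Lambda(s,x)>0$. Put $a=D(p_s\|p_x)$ and $b=D(r_{s,x}\|r_x)$. Both are finite because the pair is nested. Choose $\delta>0$ with $b+4\delta<D(r_s\|r_x)$. By continuity of Rényi divergence in its order, there is $t\in(0,1]$ with
$$\sum_{z:\,r_x(z)>0}r_{s,x}(z)^{1+t}r_x(z)^{-t}\le e^{t(b+\delta)}.$$
For a large integer $w$ set
$$\kappa=t\delta/2,\qquad M=\lceil e^{w(a+\kappa)}\rceil,\qquad\beta=e^{-w(a-b-3\delta)},\qquad N=Mw.$$
Define two tests on a group of $w$ samples:
$$\mathcal T_Y=\{y^w:p_s^w(y^w)\ge e^{w(a-\kappa)}p_x^w(y^w)\},\qquad\mathcal T_Z=\{z^w:r_s^w(z^w)\ge e^{w(b+4\delta)}r_x^w(z^w)\}.$$

Let $U_1$ be as in Protocol 1. If $U_1\ne *$, let $U_2$ be constant. If $U_1=*$, let $U_2=(T_1,\dots,T_M)$. Here $T_m=1$ if Bob's $m$th group lies in $\mathcal T_Y$, or if an independent coin of bias $\min\{\beta,1\}$ shows heads. Otherwise $T_m=0$.

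**The rate.** Apply (2) to blocks of length $N$. Since $U_1$ is a function of $X^N$,
$$NR_0=I(U_1;Y^N)-I(U_1;Z^N)+I(X^N;Y^N|U_1)-I(X^N;Z^N|U_1).$$
From now on, condition on $U_1=*$. The position $L$ of the pulse is then uniform on $\{1,\dots,M\}$. The rate (2) per block equals $NR_0+\Pr\{U_1=*\}\,G$, where

$$\begin{aligned}
G&=I(U_2;L)-I(U_2;Z^N)-I(L;Y^N)+I(L;Z^N)\\
&=I(L;U_2Z^N)-I(U_2;Z^N|L)-I(L;Y^N).
\end{aligned} \tag{14}$$

Since $\Pr\{U_1=*\}>0$, it suffices to show that $G>0$ for some $w$.

**A moment bound.** In a group where Alice holds $x^w$, let $\pi=\Pr\{Y^w\in\mathcal T_Y\mid Z^w\}$. The definition of $\mathcal T_Y$ gives
$$\pi\le e^{-w(a-\kappa)}\,r_{s,x}^w(Z^w)/r_x^w(Z^w).$$
Hence $\xi:=\pi^{1+t}\beta^{-t}$ satisfies

$$\mathbb E\,\xi\le e^{w[-a+(1+t)\kappa-2t\delta]}\le e^{-w(a+2\kappa)}. \tag{15}$$

**The first term of (14).** Estimate $L$ as the unique flagged group whose $Z$-samples lie in $\mathcal T_Z$. By the law of large numbers, the true group qualifies with probability tending to one. This also holds when $D(r_s\|r_x)=\infty$.

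Given its $Z$-samples, any other group is flagged with probability at most $\beta+\pi\le2\beta+\xi$. Also $r_x^w(\mathcal T_Z)\le e^{-w(b+4\delta)}$. So the probability that some wrong group qualifies is at most
$$M\big(2e^{-w(a+\delta)}+e^{-w(a+2\kappa)}\big)\to0.$$
Fano's inequality gives $I(L;U_2Z^N)\ge w(a+\kappa)-o(w)$.

**The second term.** Given $L$, the groups are independent. The true group contributes at most $\log2$ to $I(U_2;Z^N|L)$. If $\beta\ge1$, the other flags are constant and contribute nothing. If $\beta<1$, each other group contributes at most the expectation of
$$D\big(\mathrm{Ber}(\beta+(1-\beta)\pi)\,\big\|\,\mathrm{Ber}(\beta)\big)\le\min\{\pi^2/\beta,\ \pi\log(1/\beta)\}\le(1+wa)\,\xi.$$
The first inequality uses the $\chi^2$ bound and convexity of divergence. The second uses $\log(1/\beta)\le wa$ and $\min\{1,\pi/\beta\}\le(\pi/\beta)^t$. By (15), $I(U_2;Z^N|L)\le\log2+o(1)$.

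**The third term.** Comparison with the product law $p_x^N$ gives $I(L;Y^N)\le wa$.

Altogether $G\ge\kappa w-o(w)$, which is positive for large $w$. ∎

## Appendix E: Proof of Lemma 6

**Forward direction.** The matrix $P_{Y|X}$ has a right inverse $\Theta$, which stays bounded near the degraded link. For small $\epsilon$, the matrix
$$W'=W+\Theta(P_{Z|X}-P_{Y|X}W)$$
is a channel, and $P_{Z|X}=P_{Y|X}W'$. The formula for $C^\to$ depends only on $P_{XY}$ and $P_{XZ}$. So it has the same value as for the degraded link with tap $W'$, namely $R_0$.

**Reverse direction.** By continuity, it suffices to prove $C^\leftarrow<R_0$ on the degraded link itself. Take an optimal pair $U-V-Y-(X,Z)$. We may assume that $V$ determines $U$. With $J=J_0$,
$$I(V;X|U)\le I(V;J|U)+I(X;Y|J)-I(X;Y|VJ).$$
By (R2) and Jensen's inequality,
$$I(V;J|U)-I(V;Z|U)=\mathbb E\,\phi(q_U)-\mathbb E\,\phi(q_V)\le\phi(P_Y)-c\,\mathbb E\,\phi(q_V).$$
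By (R1), $\phi(P_Y)=I(X;J)-I(X;Z)$. Therefore
$$C^\leftarrow\le R_0-I(X;Y|VJ)-c\,\mathbb E\,\phi(q_V).$$

Suppose that both subtracted terms vanish. Then $q_V$ is always one of the rows $p_x$. Every row occurs, because $\mathbb E\,q_V=P_Y$ and the rows are linearly independent. Since $J$ is positive and $X-Y-(V,J)$, the condition $I(X;Y|VJ)=0$ forces $P_{X|Y=y}$ to be constant on the support of each row.

For a nested pair $(s,x)$, the ratio $p_s(y)/p_x(y)$ is then constant on $\operatorname{supp}p_x$. This gives $p_s=p_x$, which contradicts linear independence. Hence $C^\leftarrow<R_0$. ∎
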